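# Less Exploration Removes All Logarithms from the Leading Regret Term in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, $H$ stages, rewards in $[0,1]$, and unknown stage-dependent dynamics. We introduce $\epsilon$-Exploring Value Iteration ($\epsilon$-VI). With probability $1-\epsilon$, it follows the greedy policy of an empirical model. Otherwise, it plans with an exploration bonus that is deliberately too small to guarantee optimism. For any fixed $\epsilon\in(0,1]$, its expected regret over $T$ episodes is
$$O\big(\sqrt{SAH^3T}+SAH^2\log^2(2SAH)\big).$$
The leading term has no logarithmic factor. Consequently, for $S,H\ge3$, $A\ge2$ and $T\ge SAH\log^4(2SAH)$, the minimax regret equals $\sqrt{SAH^3T}$ up to universal constants. We also obtain a logarithm-free dependence on $S,A,H$ in the sample complexity of finding an $\alpha$-optimal policy, for $\alpha\le H/\log^2(2SAH)$. The main technical step is an index whose expected underestimation is proportional to the variance of its target, so that the errors can be summed along a trajectory without a union bound.

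## 1. Introduction

An episodic MDP is the basic model of exploration in which actions change the state of the environment. Each episode starts in a fixed state $s_1$ and has $H$ stages. At stage $h$, the agent is in one of $S$ states and takes one of $A$ actions. The triple $x=(s,a,h)$ determines an unknown distribution $\nu_x$, from which a reward $r\in[0,1]$ and the next state $s'$ are drawn. Let $V^\pi_h$ be the value function of a policy $\pi$, and let $V^*_h$ and $Q^*$ be the optimal value functions. The regret over $T$ episodes is
$$R(T):=T\,V_1^*(s_1)-\mathbb E\sum_{t=1}^T\sum_{h=1}^H r_h^t. \tag{1.1}$$

For $T\ge SAH$, the worst-case regret of every algorithm is $\Omega(\sqrt{SAH^3T})$, apart from degenerate sizes (Domingues et al., 2021; see also Appendix A.3). In the bandit literature, an algorithm is *minimax optimal* if it matches the lower bound up to a universal constant. In reinforcement learning, the term has come to allow logarithmic factors. We ask whether the stricter standard can be met.

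For $K$-armed bandits it can. MOSS (Audibert & Bubeck, 2009) has regret $O(\sqrt{KT})$. Jin et al. (2023) obtain this rate with $\epsilon$-TS, which replaces each posterior sample in Thompson Sampling by the empirical mean with probability $1-\epsilon$. At $\epsilon=1/K$, a constant fraction of the rounds are entirely greedy, and the factor $\sqrt{\log K}$ in the regret of Thompson Sampling disappears. Both algorithms let the best arm be underestimated with substantial probability, and both analyses bound the expected cost of this event.

**Theoretical Analyses of Tabular Reinforcement Learning.** Azar et al. (2017) showed that value iteration with Bernstein bonuses is optimal up to logarithms after a polynomial burn-in. Zanette & Brunskill (2019) and Zhang et al. (2021) refined the variance dependence and the lower-order terms. For stationary dynamics, Lee & Oh (2025) reduced the logarithmic factors, but their leading term retains the square root of a product of two logarithms. For stage-dependent dynamics, Zhang et al. (2024) removed the burn-in. With probability $1-\delta$, their regret is
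$$O\Big(\min\Big\{\sqrt{SAH^3T\log^5(SAHT/\delta)},\ HT\Big\}\Big). \tag{1.2}$$
To our knowledge, every previous upper bound with the optimal polynomial dependence has a logarithmic factor in its leading term, even for expected regret and arbitrarily large $T$.

The bandit argument faces three obstacles in an MDP.

1. The optimal policy uses up to $SH$ triples. Without a union bound, many of them are underestimated at once.
2. These errors propagate through estimated transitions whose sample sizes are chosen adaptively.
3. The optimal dependence on $H$ comes from summing variances along a trajectory. The error tolerated at each triple must therefore scale with an unknown variance.

**Our Approach.** We propose $\epsilon$-Exploring Value Iteration ($\epsilon$-VI), which mixes greedy and exploratory play as $\epsilon$-TS does. Its exploratory episodes use a deterministic index in place of posterior samples. The index is the minimum of several mean–variance bounds. The confidence level of each bound is determined by the weight it gives to the variance.

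Our contributions are the following.

- For every MDP in the above model, every $T$, and every fixed $\epsilon$, we bound the expected regret by $O(\sqrt{SAH^3T}+SAH^2\log^2(2SAH))$. We also prove a variance-dependent bound.
- For $S,H\ge3$ and $A\ge2$, we determine the minimax regret up to constants whenever $T\ge SAH\log^4(2SAH)$. Up to constants, this includes every $T$ for which (1.2) improves on the trivial bound $HT$.
- For $\alpha\le H/\log^2(2SAH)$ and $e^{-SAH}\le\delta\le1/2$, we find an $\alpha$-optimal policy with probability $1-\delta$ in $O(SAH^3\alpha^{-2}\log(1/\delta))$ episodes.

**Notations.** Let $d=SAH$ be the number of triples, and let $z_+=\max\{z,0\}$. For $x=(s,a,h)$, let $r(x)$ be the mean reward. For a sequence $f=(f_h)$ of functions on states, $Pf(x)$ and $\mathbb Vf(x)$ are the mean and variance of $f_{h+1}(s')$ under $\nu_x$. For a policy $\pi$ and a function $g$ on triples,
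$$\langle\pi,g\rangle:=\sum_x\mathbb P_\pi(\text{an episode visits }x)\,g(x).$$
For $y\in\mathbb R^n$, $\operatorname{mean}(y)$ and $\operatorname{var}(y)$ are the empirical mean and variance, both with divisor $n$. The letter $C$ denotes a universal constant that may change between occurrences.

### 1.1. Additional Related Work

Several ingredients of our analysis have precedents. Confidence levels that avoid a union bound over arms appear in MOSS, in KL-UCB$^{++}$ (Ménard & Garivier, 2017), and in the analysis of $\epsilon$-TS. Lee & Oh (2025) introduced *quasi-optimism*, in which each stage may be underestimated by a small multiple of its variance. Their guarantee holds on a confidence event common to all state–action pairs, whereas we bound the underestimation in expectation.

We take the monotonicity of the index from Zhang et al. (2021). Splitting an estimated value into $V^*$ and a remainder follows Azar et al. (2017). The doubling batches, and the counting of possible sample-size histories in Lemma 3.4, are due to Zhang et al. (2024). We apply their counting only to the remainder, which keeps its logarithms out of the leading term.

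Among recent results, Gopalan (2026) gives efficient randomized algorithms with logarithm-free regret for linear bandits. Goo & Hong (2026) show that posterior sampling in tabular MDPs has optimal leading-order Bayesian regret up to logarithms. Our optimality statements concern stage-dependent dynamics only. When all stages share the same dynamics, the optimal dependence on $H$ is different.

## 2. $\epsilon$-Exploring Value Iteration

### 2.1. The Proposed Algorithm

The algorithm divides all rewards by $2H$, so that all true values lie in $[0,1/2]$. Define
$$J=\Big\lceil\tfrac12\log_2\max\{1,\epsilon T/d\}\Big\rceil,\qquad \lambda_j=\frac{2^{j-J}}{64}\quad(0\le j\le J).$$
The index of a sample $y\in[0,1]^n$ is
$$U(y)=\min_{0\le j\le J}\Big\{\operatorname{mean}(y)+\lambda_j\operatorname{var}(y)+\frac{8(j+2)}{\lambda_jn}\Big\}. \tag{2.1}$$

A Bernstein bonus has the same form, with a quantity of order $\log(dT)$ in place of $j+2$. In (2.1), a triple that has accumulated a large total variance uses a small $j$. It then explores at a constant confidence level.

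The derivative of the $j$-th candidate in $y_k$ is $(1+2\lambda_j(y_k-\operatorname{mean}(y)))/n\ge0$. Hence $U$ is nondecreasing in every coordinate.

The outcomes $(r,s')$ of each triple $x$ are divided into batches. Batch $l\ge0$ consists of the outcomes of visits $2^l,\dots,2^{l+1}-1$. The *level* of $x$ is the number of its last completed batch, or $-1$ if $x$ has not been visited. For a function $W$ on states, $y_{x,l}(W)$ is the vector of the $2^l$ numbers $r+W(s')$ in batch $l$.

---

**Algorithm 1** $\epsilon$-Exploring Value Iteration

For episodes $t=1,\dots,T$:

1. Set $\hat V_{H+1}=\bar V_{H+1}=0$. For $h=H,\dots,1$, compute the following for each $x=(s,a,h)$, where $l$ is the level of $x$.
   - If $l=-1$, set $\hat Q(x)=0$ and $\bar Q(x)=1/2$.
   - Otherwise, set
   $$\hat Q(x)=\operatorname{mean}\big(y_{x,l}(\hat V_{h+1})\big),\qquad \bar Q(x)=\min\big\{\tfrac12,\ U\big(y_{x,l}(\bar V_{h+1})\big)\big\}.$$
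   - Set $\hat V_h(s)=\max_a\hat Q(s,a,h)$ and $\bar V_h(s)=\max_a\bar Q(s,a,h)$.
2. Let $\hat\pi$ and $\bar\pi$ be the maximizing policies of $\hat Q$ and $\bar Q$, with ties broken by a fixed rule.
3. Follow $\bar\pi$ for the whole episode with probability $\epsilon$. Otherwise follow $\hat\pi$.
4. Add the observed outcomes to their batches.

---

### 2.2. Minimax Optimality

The statements in this subsection use the original reward units. Define the normalized variance
$$v:=\frac1{4H^2}\max_\pi\mathbb E_\pi\sum_{h=1}^H\operatorname{Var}\big(r_h+V^*_{h+1}(s_{h+1})\mid s_h,a_h\big).$$
Lemma B.3 shows that $v\le1/2$. The algorithm does not know $v$.

**Theorem 2.1.** *There is a universal constant $C$ such that, for every MDP in the model of Section 1, every $T\ge1$ and every $\epsilon\in(0,1]$, Algorithm 1 satisfies*
$$R(T)\le C\sqrt{\frac{SAH^3T}{\epsilon}}+\frac{C\,SAH^2}{\epsilon}\log^2\frac{2SAH}{\epsilon}. \tag{2.2}$$
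*Moreover, with $v\log(e/v)=0$ at $v=0$,*
$$R(T)\le C\sqrt{\frac{v\log(e/v)\,SAH^3T}{\epsilon}}+\frac{C\,SAH^2}{\epsilon}\log^2(2SAHT). \tag{2.3}$$

**Corollary 2.2** (Minimax regret)**.** *If $S,H\ge3$, $A\ge2$ and $T\ge SAH\log^4(2SAH)$, then, with universal constants,*
$$\inf_{\text{algorithms}}\ \sup_{\text{MDPs}}R(T)=\Theta\big(\sqrt{SAH^3T}\big).$$

**Corollary 2.3** (Sample complexity)**.** *Let $0<\alpha\le H/\log^2(2SAH)$ and $e^{-SAH}\le\delta\le1/2$. Using at most $C\,SAH^3\alpha^{-2}\log(1/\delta)$ episodes, one can output a policy $\pi$ with $V^\pi_1(s_1)\ge V^*_1(s_1)-\alpha$ with probability at least $1-\delta$.*

Corollary 2.3 matches the lower bound $\Omega(SAH^3\alpha^{-2}\log(1/\delta))$ of Domingues et al. (2021) where both apply. That bound holds for $\alpha\le H/24$, $\delta\le1/16$, $A\ge2$, and $S=3+(A^m-1)/(A-1)\ge6$ with an integer $m\le H/3$.

*Remark* 2.4 (Regret with $\epsilon=1$). Combining (2.2) with $R(T)\le HT$ gives $R(T)\le C\log(2SAH)\sqrt{SAH^3T}$ for every $T$. Thus the logarithmic factor is smaller than in (1.2) even before the burn-in ends. Our bounds are in expectation, whereas (1.2) holds with high probability.

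*Remark* 2.5 (Regret with small $\epsilon$). For every fixed $\epsilon>0$, Algorithm 1 attains the rate in Corollary 2.2 with a constant depending only on $\epsilon$. Yet an expected fraction $1-\epsilon$ of its episodes use no exploration bonus. We do not claim that the dependence on $\epsilon$ is optimal.

*Remark* 2.6 (Computation and unknown $T$). The tables change only when a batch is completed, so at most $1+d\log_2(T+1)$ backward passes are needed. If $T$ is unknown, restart the algorithm with horizons $T_m=2^m\lceil(d/\epsilon)\log^4(2d/\epsilon)\rceil$ for $m\ge0$. By (2.2), run $m$, or any initial part of it, has regret at most $CH\sqrt{dT_m/\epsilon}$. Summing over runs gives (2.2) for all $T$ simultaneously.

## 3. Proof of the Regret Bound of $\epsilon$-VI

In this section and in Appendices A.1, A.2 and B, rewards and values are divided by $2H$. Only $R(T)$ keeps its original units. Let $\sigma^2(x)$ be the variance of $r+V^*_{h+1}(s')$ under $\nu_x$. Then $\langle\pi,\sigma^2\rangle\le v$ for every policy $\pi$.

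For each triple $x$, we draw in advance an independent sequence of i.i.d. outcomes from $\nu_x$. The $k$-th visit to $x$ reveals the $k$-th outcome. This gives the correct law of the interaction. It also defines every batch, including those that are never observed, and distinct batches are independent.

An index $t$ marks a quantity computed at the start of episode $t$. Backward induction gives $0\le\hat V^t\le\bar V^t\le1/2$. Define the Bellman errors
$$\bar e_t=(\bar Q^t-r-P\bar V^t)_+,\qquad \hat e_t=|\hat Q^t-r-P\hat V^t|,$$
and put
$$g_t=\big(V^*_1(s_1)-\bar V^t_1(s_1)\big)_+,\qquad a_t=\langle\bar\pi_t,\bar e_t+\hat e_t\rangle,\qquad b_t=\langle\hat\pi_t,\hat e_t\rangle.$$

Each row of the following table satisfies
$$f_h(s)\le Pf(x)+e(x)\quad\text{for all }s,h\text{ and }x=(s,\pi_h(s),h). \tag{3.1}$$

| $f$ | $\pi$ | $e$ |
|---|---|---|
| $\bar V^t-V^{\bar\pi_t}$ or $\bar V^t-V^*$ | $\bar\pi_t$ | $\bar e_t$ |
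| $\bar V^t-\hat V^t$ | $\bar\pi_t$ | $\bar e_t+\hat e_t$ |
| $\hat V^t-V^{\hat\pi_t}$ or $\hat V^t-V^*$ | $\hat\pi_t$ | $\hat e_t$ |

Indeed, in each difference the first value equals its $Q$-value at $x$, and the second is at least its $Q$-value at $x$.

Iterating (3.1) gives $f_1(s_1)\le\langle\pi,e\rangle$. Hence $\bar\pi_t$ is suboptimal by at most $g_t+a_t$, and $\hat\pi_t$ by at most $g_t+a_t+b_t$. Therefore
$$\frac{R(T)}{2H}\le\underbrace{\mathbb E\sum_{t=1}^Tg_t}_{I_1}+\underbrace{\mathbb E\sum_{t=1}^Ta_t}_{I_2}+\underbrace{(1-\epsilon)\,\mathbb E\sum_{t=1}^Tb_t}_{I_3}. \tag{3.2}$$

We will also use a second consequence of (3.1), proved in Lemma B.1. If $|f|\le1/2$, $f_{H+1}=0$ and $e\ge0$, then
$$f_1(s_1)+\langle\pi,\mathbb Vf\rangle\le2\langle\pi,e\rangle. \tag{3.3}$$

### 3.1. Bounding Term $I_1$

The first lemma bounds the underestimation at a single triple, summed over all batch sizes. It is proved in Section 3.3.

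**Lemma 3.1.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Then*
$$\sum_{l\ge0}\mathbb E\big(\mu-U(Y_1,\dots,Y_{2^l})\big)_+\le6\lambda_0\sigma^2.$$

The right side has no additive term, which allows us to sum it along the optimal policy.

**Lemma 3.2.** *We have $\mathbb E\max_{t\le T}g_t\le24\lambda_0v$. In particular, $I_1\le24\lambda_0vT$.*

*Proof.* We construct a lower bound on $\bar V^t$ that does not depend on the levels. Fix a deterministic policy $\pi^*$ that is optimal from every state and stage, and set $G_{H+1}=0$.

Suppose that $0\le G_{h+1}\le V^*_{h+1}$ has been defined, and let $W=V^*_{h+1}-G_{h+1}$. For $x=(s,\pi^*_h(s),h)$, the mean of $r+W(s')$ under $\nu_x$ is $V_h^*(s)-PG(x)$. Define
$$\zeta(x)=\sup_{l\ge0}\Big(V^*_h(s)-PG(x)-U\big(y_{x,l}(W)\big)\Big)_+,\qquad G_h(s)=\min\big\{V^*_h(s),\ PG(x)+\zeta(x)\big\}.$$

We claim that $\bar V^t_h\ge V^*_h-G_h$ for every $t$. Assume this at stage $h+1$. If $x$ has level $l\ge0$, monotonicity of $U$ gives
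$$\bar Q^t(x)\ge\min\big\{\tfrac12,U(y_{x,l}(W))\big\}\ge V^*_h(s)-PG(x)-\zeta(x).$$
The outer inequality also holds at level $-1$, where $\bar Q^t(x)=1/2$. Since $\bar V^t_h(s)\ge\max\{0,\bar Q^t(x)\}$, the claim follows. Thus $g_t\le G_1(s_1)$ for all $t$.

The function $G_{h+1}$ depends only on batches from stages after $h$. Conditionally on these batches, the entries of $y_{x,l}(W)$ are i.i.d. in $[0,1]$, with variance at most $2\sigma^2(x)+2\mathbb VG(x)$. Bounding the supremum by a sum and applying Lemma 3.1 gives
$$\mathbb E\zeta(x)\le12\lambda_0\big(\sigma^2(x)+\mathbb E\,\mathbb VG(x)\big).$$

Now apply (3.3) to $(G,\pi^*,\zeta)$ and take expectations. The visiting probabilities of $\pi^*$ are deterministic, so
$$\mathbb EG_1(s_1)+\mathbb E\langle\pi^*,\mathbb VG\rangle\le24\lambda_0v+24\lambda_0\,\mathbb E\langle\pi^*,\mathbb VG\rangle.$$
Since $24\lambda_0\le1$, the result follows. ∎

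### 3.2. Bounding Terms $I_2$ and $I_3$

Fix $i\in\{0,\dots,J\}$. This parameter is used only in the analysis, and $i=0$ suffices for (2.2). Let $L=\lfloor\log_2(T+1)\rfloor$, so that all levels are below $L$. For a vector $z$, write
$$\Psi_\lambda(z)=\Big|\sum_kz_k\Big|+2\lambda\sum_kz_k^2.$$
Let $\bar\Delta^t=\bar V^t-V^*$ and $\hat\Delta^t=\hat V^t-V^*$.

Consider batch $l$ of $x=(s,a,h)$, with $n=2^l$ outcomes $(r_k,s'_k)$. Define the vectors
$$\xi_k=r_k+V^*_{h+1}(s'_k)-Q^*(x),\qquad \eta_k(\Delta)=\Delta_{h+1}(s'_k)-P\Delta(x).$$
For $\Delta\in\{\bar\Delta^t,\hat\Delta^t\}$, their entries lie in $[-1,1]$.

Subtracting $r(x)+P\bar V^t(x)$ from each entry of $y_{x,l}(\bar V^t_{h+1})$ leaves $\xi+\eta(\bar\Delta^t)$. The empirical variance of this vector is at most $\frac2n\sum_k(\xi_k^2+\eta_k(\bar\Delta^t)^2)$. If $x$ has level $l$ in episode $t$, then (2.1) and $\lambda_j\le1/64$ give
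$$n\,\bar e_t(x)\le F_{x,l}+\Psi_{1/64}\big(\eta(\bar\Delta^t)\big),\qquad F_{x,l}:=\min_{0\le j\le J}\Big\{\Psi_{\lambda_j}(\xi)+\frac{8(j+2)}{\lambda_j}\Big\}. \tag{3.4}$$
By the triangle inequality, (3.4) also holds with $\hat e_t$ and $\hat\Delta^t$.

We separate from each term a part that is proportional to a variance. The remainders are
$$\Phi_{x,l}=\big(F_{x,l}-13\lambda_in\sigma^2(x)\big)_+,$$
$$Z_{x,l}=\frac1{64}\ \max_{t\le T}\ \max_{\Delta\in\{\bar\Delta^t,\hat\Delta^t\}}\Big(\Psi_{1/64}(\eta(\Delta))-\frac n{20}\mathbb V\Delta(x)\Big)_+. \tag{3.5}$$
They are controlled by two lemmas, proved in Appendix A.

**Lemma 3.3.** *For every triple $x$,*
$$\sum_{l=0}^{L-1}\mathbb E\Phi_{x,l}\le\frac{45(i+3)}{\lambda_i}+704(J+2)L.$$

**Lemma 3.4.** *With $M=dL$,*
$$\mathbb E\sum_x\sum_{l=0}^{L-1}Z_{x,l}\le M\log\big(d(4M+5)\big).$$

Set $\rho_t(x)=2^{-l}(\Phi_{x,l}+64Z_{x,l})$ if $x$ has level $l\ge0$ in episode $t$. At level $-1$, both Bellman errors are at most $1/2$, and we set $\rho_t(x)=1/2$. By (3.4),
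$$\bar e_t\le13\lambda_i\sigma^2+\tfrac1{20}\mathbb V\bar\Delta^t+\rho_t,\qquad \hat e_t\le13\lambda_i\sigma^2+\tfrac1{20}\mathbb V\hat\Delta^t+\rho_t. \tag{3.6}$$

A triple is visited at most once per episode, and at most $2^{l+1}$ times while at level $l$. Let $x_h^t$ denote the visited triples. The two lemmas give
$$D:=\mathbb E\sum_{t,h}\rho_t(x_h^t)\le\frac d2+2\,\mathbb E\sum_{x,l}(\Phi_{x,l}+64Z_{x,l})\le Cd\Big(\frac{i+1}{\lambda_i}+\log^2(2dT)\Big). \tag{3.7}$$

**Exploratory episodes.** Sum both inequalities in (3.6) over the triples visited in exploratory episodes. The nonnegative terms $\rho_t$ contribute at most $2D$ in expectation. Every other function in (3.6) is determined before the coin of episode $t$ is tossed. Hence
$$\epsilon I_2\le26\epsilon\lambda_ivT+\frac\epsilon{20}\,\mathbb E\sum_t\langle\bar\pi_t,\mathbb V\bar\Delta^t+\mathbb V\hat\Delta^t\rangle+2D. \tag{3.8}$$

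Applying (3.3) to the first two rows of the table, and using $\bar V^t\ge\hat V^t$, yields
$$\langle\bar\pi_t,\mathbb V\bar\Delta^t\rangle\le2a_t+g_t,\qquad \langle\bar\pi_t,\mathbb V(\bar V^t-\hat V^t)\rangle\le2a_t.$$
Also, $\mathbb V\hat\Delta^t\le2\mathbb V\bar\Delta^t+2\mathbb V(\bar V^t-\hat V^t)$. The summand in (3.8) is therefore at most $10a_t+3g_t$. Rearranging, and using Lemma 3.2 with $\lambda_0\le\lambda_i$, we obtain
$$I_2\le52\lambda_ivT+\tfrac3{10}I_1+\frac{4D}\epsilon\le60\lambda_ivT+\frac{4D}\epsilon. \tag{3.9}$$

**Greedy episodes.** By (3.3) and the third row of the table,
$$\langle\hat\pi_t,\mathbb V\hat\Delta^t\rangle\le2b_t+V_1^*(s_1)-\hat V^t_1(s_1)\le2b_t+g_t+a_t.$$
Summing the second inequality in (3.6) over the greedy episodes gives
$$I_3\le13\lambda_ivT+\tfrac1{20}(2I_3+I_1+I_2)+D.$$
In particular, $I_3\le15\lambda_ivT+I_1+I_2+2D$.

Substituting these bounds into (3.2) proves that, for every $i\in\{0,\dots,J\}$,
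$$\frac{R(T)}{2H}\le183\lambda_ivT+\frac{10D}{\epsilon}. \tag{3.10}$$

**Proof of the Worst-Case Regret Bound.** If $T<d/\epsilon$, both bounds in Theorem 2.1 follow from $R(T)\le HT$. Otherwise, let $u=\epsilon T/d\ge1$, so that $\sqrt u\le2^J\le2\sqrt u$. Then (3.7) and (3.10) give
$$\frac{R(T)}H\le C\sqrt{\frac{dT}\epsilon}\,\big(2^iv+(i+1)2^{-i}\big)+\frac{Cd}\epsilon\log^2(2dT). \tag{3.11}$$
Take $i=0$. We have $v\le1/2$ and $\log(2dT)\le\log u+2\log(2d/\epsilon)$. Moreover,
$$\frac d\epsilon\log^2u\le\frac{Cd}\epsilon\sqrt u=C\sqrt{\frac{dT}\epsilon}.$$
This proves (2.2).

**Proof of the Variance-Dependent Bound.** Let $i\le J$ be the largest index with $4^iv\le i+1$. The factor in parentheses in (3.11) is then at most $2(i+1)2^{-i}$.

If $i=J$, the first term of (3.11) is at most $C(J+1)d/\epsilon$ and is absorbed by the second.

If $i<J$, then $4^{i+1}v>i+2$, so $2(i+1)2^{-i}\le4\sqrt{(i+1)v}$. Since $2^i\le4^i/(i+1)\le1/v$, we have $i+1\le C\log(e/v)$. This proves (2.3). ∎

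### 3.3. Proof of Lemma 3.1

The claim is immediate if $\sigma=0$, so assume $\sigma>0$. Fix $n$ and $j$, write $\lambda=\lambda_j$, and let $U_j$ be the $j$-th candidate in (2.1) for $Y_1,\dots,Y_n$. Define
$$X_k=\sum_{m\le k}(\mu-Y_m),\qquad N_k=X_k-\frac\lambda2\sum_{m\le k}(\mu-Y_m)^2,\qquad X_n^*=\max_{0\le k\le n}X_k.$$
Expanding the empirical variance gives
$$n(\mu-U_j)=X_n+\frac{\lambda X_n^2}n-\lambda\sum_{m\le n}(\mu-Y_m)^2-\frac{8(j+2)}\lambda.$$
If $X_n\le0$, then $U_j\ge\mu$. Otherwise $0<X_n\le n$, and so $\lambda X_n^2/n\le X_n$. In both cases,
$$n(\mu-U_j)_+\le2\Big(N_n-\frac{4(j+2)}\lambda\Big)_+. \tag{3.12}$$

We cross this threshold in two steps and restart the walk after each, as in the argument of Hoffmann-Jørgensen (1974). The first crossing makes the bound summable over $j$. The second makes it summable over batch sizes.

**First crossing.** For $|z|\le1/2$, we have $e^{z-z^2}\le1+z$. Taking $z=\lambda(\mu-Y_m)/2$ shows that $e^{\lambda N_k/2}$ is a nonnegative supermartingale starting at $1$. Let
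$$\tau=\inf\{k\ge0:N_k\ge4j/\lambda\}.$$
Ville's inequality gives $\mathbb P(\tau<\infty)\le e^{-2j}$.

If $\tau>n$, the right side of (3.12) vanishes. If $\tau\le n$, then, because the increments of $N$ are at most $1$,
$$N_n\le\frac{4j}\lambda+1+\max_{0\le k\le n}(X_{\tau+k}-X_\tau).$$
Put $B=7/\lambda$, and note that $8/\lambda\ge B+2$. The strong Markov property gives
$$\mathbb E\Big(N_n-\frac{4(j+2)}\lambda\Big)_+\le e^{-2j}\,\mathbb E(X_n^*-B-1)_+. \tag{3.13}$$

**Second crossing.** When $X$ first reaches $B$, its value is at most $B+1$. Restarting there, and using the maximal inequalities of Kolmogorov and Doob, gives
$$\mathbb E(X_n^*-B-1)_+\le\mathbb P(X_n^*\ge B)\,\mathbb EX_n^*\le\min\Big\{1,\frac{n\sigma^2}{B^2}\Big\}\cdot2\sigma\sqrt n. \tag{3.14}$$

Let $w=n\sigma^2/B^2$. Combining (3.12)–(3.14), we obtain
$$\mathbb E(\mu-U_j)_+\le\frac{4e^{-2j}\sigma^2}B\min\{w^{1/2},w^{-1/2}\}.$$
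As $n$ ranges over the powers of two, the last factor sums to at most $2/(1-2^{-1/2})<7$. Candidate $j$ therefore contributes at most $4e^{-2j}\lambda_j\sigma^2$.

Finally, $(\mu-U)_+\le\sum_j(\mu-U_j)_+$, so the total is at most
$$4\lambda_0\sigma^2\sum_{j\ge0}(2e^{-2})^j\le6\lambda_0\sigma^2.\qquad∎$$

## 4. Conclusion

We showed that reduced exploration removes the logarithms from the leading term of the expected regret in tabular MDPs with stage-dependent dynamics. For $S,H\ge3$ and $A\ge2$, this determines the minimax regret up to constants once $T\ge SAH\log^4(2SAH)$. The rate is attained even when any fixed fraction, less than one, of the episodes are greedy.

For $SAH\le T<SAH\log^4(2SAH)$, our upper and lower bounds can still differ by a factor of order at most $\log(2SAH)$. Closing this window remains open. We have not optimized the constants or evaluated the algorithm empirically.

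## A. Proof of Supporting Lemmas and Corollaries

### A.1. Proof of Lemma 3.3

Put $w=2^l\sigma^2(x)$ and $u_j=(j+2)/\lambda_j^2$. Note that $1<u_j/u_{j+1}<4$.

**Batches with $w>u_i$.** Use $j=i$ in the definition of $F_{x,l}$. Since $8(i+2)/\lambda_i<8\lambda_iw$,
$$\Phi_{x,l}\le\big(\Psi_{\lambda_i}(\xi)-5\lambda_iw\big)_+.$$
The inequality $z_+\le\lambda_i^{-1}e^{\lambda_iz}$ and Lemma B.2 give $\mathbb E\Phi_{x,l}\le2\lambda_i^{-1}e^{-\lambda_i^2w}$. Here $\lambda_i^2w>2$, and it doubles with each increase of $l$. These batches therefore contribute at most $1/\lambda_i$ in total.

**Batches with $w\le u_i$.** Let $j\in\{i,\dots,J\}$ be the largest index with $w\le u_j$. Then
$$\mathbb E\Phi_{x,l}\le\mathbb EF_{x,l}\le\sqrt w+2\lambda_jw+\frac{8(j+2)}{\lambda_j}\le\frac{11(j+2)}{\lambda_j}.$$
An index $j<J$ is selected only when $u_{j+1}<w\le u_j$, which holds for at most two values of $l$. The index $J$ is selected at most $L$ times. Since $\lambda_J=1/64$ and
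$$\sum_{j=i}^{J}\frac{j+2}{\lambda_j}\le\frac1{\lambda_i}\sum_{m\ge0}(i+2+m)2^{-m}=\frac{2(i+3)}{\lambda_i},$$
these batches contribute at most $44(i+3)/\lambda_i+704(J+2)L$. Adding the two cases proves the lemma. ∎

### A.2. Proof of Lemma 3.4

We adapt the counting argument of Zhang et al. (2024). A *level vector* $\ell$ assigns a level in $\{-1,\dots,L-1\}$ to each triple. For a fixed $\ell$, run step 1 of Algorithm 1 on the pre-drawn batches that $\ell$ specifies. Subtract $V^*$ from the two resulting value functions, and call the differences $\bar\Delta[\ell]$ and $\hat\Delta[\ell]$. They take values in $[-1/2,1/2]$. Their components at stage $h+1$ depend only on batches from stages after $h$.

A *chain* is a sequence of level vectors from $(-1,\dots,-1)$ to $(L-1,\dots,L-1)$ in which each step increases one coordinate by one. A chain has $M=dL$ steps and $M+1$ vectors, and there are at most $d^M$ chains.

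For a fixed chain $c$, define $Z_{x,l}(c)$ as in (3.5), taking the maximum over $\bar\Delta[\ell]$ and $\hat\Delta[\ell]$ for $\ell\in c$. The levels used by the algorithm never decrease, so all its level vectors lie on some common chain. Thus
$$\sum_{x,l}Z_{x,l}\le\max_c\sum_{x,l}Z_{x,l}(c).$$

Fix $c$ and $h$, and condition on all batches from stages after $h$. The variables $Z_{x,l}(c)$ with $x$ at stage $h$ are then functions of distinct batches, so they are independent. Each is the maximum of zero and at most $2(M+1)$ terms. Lemma B.2 with $\lambda=1/64$ applies to each term, because $3.2/64=1/20$. Hence
$$\mathbb E\big[e^{Z_{x,l}(c)}\mid\text{batches after stage }h\big]\le1+4(M+1)=4M+5.$$

Variables belonging to later stages do not depend on the batches of stage $h$. Integrating out the stages in the order $1,2,\dots,H$ therefore gives
$$\mathbb E\exp\Big(\sum_{x,l}Z_{x,l}(c)\Big)\le(4M+5)^M.$$
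By Jensen's inequality,
$$\mathbb E\max_c\sum_{x,l}Z_{x,l}(c)\le\log\sum_c\mathbb E\exp\Big(\sum_{x,l}Z_{x,l}(c)\Big)\le M\log\big(d(4M+5)\big).\qquad∎$$

### A.3. Proof of Corollary 2.2

The upper bound is (2.2) with $\epsilon=1$. For completeness, we derive the lower bound for all $S,H\ge3$, $A\ge2$ and $T\ge SAH$, using the waiting-state idea of Domingues et al. (2021).

We use the following bandit bound (Auer et al., 2002, Theorem 5.1 and its proof). There is a universal $c_0>0$ such that, for $n\ge K\ge2$, some prior on $K$-armed Bernoulli bandits forces every algorithm to have expected regret at least $c_0\sqrt{Kn}$ in $n$ rounds.

Take $S-2$ waiting states, a good state and a bad state. Let $h_0=\lceil H/2\rceil$.

- At stage $1$, every action leads to a uniformly random waiting state.
- At stages $2\le h<h_0$, action $1$ keeps the agent in its waiting state.
- Every other choice $(a,h)$ in a waiting state with $2\le h\le h_0$ is an *exit*. It leads to the good state with an unknown probability, and to the bad state otherwise.
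- After stage $1$, the good and bad states are absorbing. The only rewards are $1$ per stage in the good state at stages $h>h_0$.

Each waiting state is thus a Bernoulli bandit with rewards multiplied by $\lfloor H/2\rfloor$. Its number of arms is $K=(A-1)(h_0-1)+1$, which satisfies $\max\{2,AH/8\}\le K\le AH$.

Set $n=\lfloor T/(S-2)\rfloor\ge K$, and draw these bandits independently from the above prior. The sequence of waiting states is independent of the bandits and is not affected by the actions. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So each waiting state occurs at least $n$ times with probability at least $1/2$.

Condition on this sequence. For any one bandit, the outcomes of the others act only as independent randomization. The expected regret is therefore at least
$$\lfloor H/2\rfloor\,(S-2)\,\frac{c_0}2\sqrt{Kn}=\Omega\big(\sqrt{SAH^3T}\big).\qquad∎$$

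### A.4. Proof of Corollary 2.3

Run Algorithm 1 with $\epsilon=1$ and $T=\lceil C_1dH^2/\alpha^2\rceil$. By (2.2) and the assumption on $\alpha$, a sufficiently large universal $C_1$ ensures $R(T)/T\le\alpha/4$. By Markov's inequality, the policy of a uniformly chosen episode is $\alpha/2$-optimal with probability at least $1/2$.

Repeat this independently $m=\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the $m$ candidates is $\alpha/2$-optimal.

Evaluate each candidate on $\lceil8H^2\alpha^{-2}\log(4m/\delta)\rceil$ new episodes, and output the one with the highest average return. By Hoeffding's inequality, all estimates are within $\alpha/4$ of their means with probability at least $1-\delta/2$. On both events, the output is $\alpha$-optimal.

The number of episodes is at most $CH^2\alpha^{-2}(d+\log(1/\delta))\log(1/\delta)$, and $\log(1/\delta)\le d$. ∎

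## B. Some Useful Inequalities

**Lemma B.1.** *Let $\pi$ be a deterministic policy, and let $|f_h|\le1/2$, $f_{H+1}=0$ and $e\ge0$. Then (3.1) implies (3.3).*

*Proof.* The function $\varphi(z)=z+z^2$ is nondecreasing and $2$-Lipschitz on $[-1/2,1/2]$. Both $f_h(s)$ and $Pf(x)$ lie in this interval. For $x=(s,\pi_h(s),h)$, it follows that
$$\varphi(f_h(s))\le\varphi(Pf(x))+2e(x)=P(\varphi\circ f)(x)-\mathbb Vf(x)+2e(x).$$
Take expectations along a trajectory of $\pi$ and sum over $h$. This gives $\varphi(f_1(s_1))+\langle\pi,\mathbb Vf\rangle\le2\langle\pi,e\rangle$. Finally, $\varphi(z)\ge z$. ∎

**Lemma B.2.** *Let $z_1,\dots,z_n$ be i.i.d. in $[-1,1]$ with mean zero and variance $\sigma^2$. For $0<\lambda\le1/64$,*
$$\mathbb E\exp\big(\lambda\Psi_\lambda(z)-3.2\,\lambda^2n\sigma^2\big)\le2.$$

*Proof.* For either sign, let $u=\lambda(\pm z_1+2\lambda z_1^2)$. Then $|u|\le1$, $\mathbb Eu=2\lambda^2\sigma^2$, and
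$$\mathbb Eu^2\le\lambda^2(1+2\lambda)^2\sigma^2\le1.2\,\lambda^2\sigma^2.$$
Since $e^u\le1+u+u^2$, we have $\mathbb Ee^u\le e^{3.2\lambda^2\sigma^2}$. Multiply over the $n$ coordinates and add the bounds for the two signs. ∎

**Lemma B.3.** *In the rescaled units, $v\le V^*_1(s_1)\le1/2$.*

*Proof.* For $x=(s,a,h)$, let $\gamma(x)=V^*_h(s)-Q^*(x)\ge0$. Since $V_h^*\le1/2$, we have $Q^*(x)^2\ge V^*_h(s)^2-\gamma(x)$. Since $r+2V^*_{h+1}(s')\le1$, we also have $(r+V^*_{h+1}(s'))^2\le V^*_{h+1}(s')^2+r$. Therefore
$$\sigma^2(x)\le P\big((V^*)^2\big)(x)-V^*_h(s)^2+r(x)+\gamma(x).$$
Along any policy $\pi$, the first two terms telescope in expectation to $-V_1^*(s_1)^2$. The last two sum in expectation to $V_1^*(s_1)$. Hence $\langle\pi,\sigma^2\rangle\le V_1^*(s_1)$. ∎
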